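# Sharp Dependence of K-Mappings and of a Hybrid Iterative Method on Their Weights in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** We determine how much a K-mapping, generated by nonexpansive mappings with a common fixed point in a real Hilbert space, can change when its weights change. For weights in a compact subinterval of $(0,1)$, the known $\ell_1$ estimate improves to an $\ell_2$ estimate and, in general, no further. For proximal mappings it improves to a Hölder estimate of order $1/2$ in the maximum norm, and for metric projections to a Lipschitz estimate. In these two cases we find the best constants that do not depend on the number of mappings. We deduce bounds of optimal order, valid for all iterates, for a hybrid method of Rodjanadid. We also prove that the weak limit of Mann's iteration for one nonexpansive mapping with a fixed point is locally Hölder continuous of order $1/2$ in the weight. An example in $\ell_2$ shows that this order is optimal. For two mappings, the limit has no modulus of continuity independent of the mappings.

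**Keywords :** K-mapping; nonexpansive mapping; proximal mapping; metric projection; hybrid iterative method; Mann iteration; lower bound.

**2020 Mathematics Subject Classification :** 47H09; 47J25; 47J26; 65K15.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $Fix(T)$ is the fixed point set of a mapping $T$. We consider three classes of mappings $T:H\to H$, each contained in the one before. The mapping $T$ is

- (i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;
- (ii) *proximal* if $Tx=\operatorname{prox}_g x:=\arg\min_z\{g(z)+\frac12\|z-x\|^2\}$ for a proper, lower semicontinuous, convex function $g$;
- (iii) a *metric projection* if $g$ is the indicator function of a nonempty closed convex set.

Class (ii) contains $I-\nabla h$ whenever $h$ is convex and $\nabla h$ is $1$-Lipschitzian [1].

In 2009, Kangtunyakarn and Suantai [2] associated with nonexpansive mappings $T_1,\dots,T_N$ and weights $\lambda=(\lambda_1,\dots,\lambda_N)$ the *K-mapping*

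$$K_\lambda=\big((1-\lambda_N)I+\lambda_NT_N\big)\cdots\big((1-\lambda_1)I+\lambda_1T_1\big), \tag{1.1}$$

and proved that $K_\lambda x$ is continuous in $\lambda$. In 2010, Rodjanadid [3] gave a quantitative version, restated in [4, Lemma 2.14]. If $K_n$ has weights $\lambda_n=(\lambda_{n,1},\dots,\lambda_{n,N})$ and $\{x_n\}$ is bounded, then for some $L>0$,

$$\|K_{n+1}x_{n+1}-K_nx_n\|\le\|x_{n+1}-x_n\|+L\|\lambda_{n+1}-\lambda_n\|_1. \tag{1.2}$$

In 2015, building on Yamada [5] and Ceng et al. [6], Rodjanadid [4] studied the hybrid method

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_n\mu F\big)K_nS_nx_n. \tag{1.3}$$

Here $f$ is Lipschitzian, and $F$ is Lipschitzian and strongly monotone. The nonexpansive mapping $S_n$ is the product of a resolvent step for a generalized mixed equilibrium problem and two resolvent steps for a system of equilibrium problems. The main theorem of [4] gives strong convergence to a common solution that does not depend on the weights. Its conditions on $\alpha_n$, $\beta_n$ and the weights are

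$$\begin{gathered}\alpha_n\to0,\qquad \textstyle\sum\alpha_n=\infty,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1,\\ \lambda_{n,i}\in[a,b]\subset(0,1),\qquad \lambda_{n+1}-\lambda_n\to0.\end{gathered} \tag{1.4}$$

Estimate (1.2) is the tool that controls the changing weights in its proof.

Two runs of (1.3) with weights $\lambda_n$ and $\lambda_n'$ thus have the same limit, and one may ask how far apart they can be on the way. Summing (1.2) gives a bound of order $\sup_n\|\lambda_n-\lambda_n'\|_1/\alpha_n$, which is infinite for every nonzero constant perturbation. Recently, Li et al. [7] used a one-step Lipschitz estimate of the same kind for a relaxed projection method, and Sulaver [8] studied how the weights of W-mappings affect convergence rates under error bounds.

In this paper, we find how far (1.2) can be improved, assuming only a common fixed point. For weights in $[a,b]$, with $e=\lambda-\lambda'$ and $e_n=\lambda_n-\lambda_n'$, Theorems 3.1 and 3.2 give upper bounds of the following orders, independently of $N$ and $H$.

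| The $T_i$ are | One K-mapping | All iterates of (1.3) |
|---|---|---|
| nonexpansive | $\lVert e\rVert_2$ | $\sup_n\lVert e_n\rVert_2/\sqrt{\alpha_n}$ |
| proximal | $\lVert e\rVert_\infty^{1/2}$ | $\sup_n\lVert e_n\rVert_\infty^{1/2}$ |
| metric projections | $\lVert e\rVert_\infty$ | $\sup_n\lVert e_n\rVert_\infty$ |

Planar examples attain each order whenever it is at most $1$; for the upper right entry we take $\alpha_n=1/(n+1)$. In the last two rows we obtain the best constants valid for all $N$.

Without the terms in $f$ and $F$, the limit itself depends on the weights. Theorem 3.3 shows that for one nonexpansive mapping this dependence is Hölder continuous of order exactly $1/2$. Example 3.7 shows that no such estimate holds for two mappings. To our knowledge, these results are new.

Several ideas come from earlier work. For projections onto linear subspaces, $K_\lambda x$ is holomorphic in $\lambda$, and our upper bound can be obtained from the Schwarz–Pick lemma [9]. This suggested the constant, although the argument does not apply to convex sets. Absorbing an error in the decrease of an energy is familiar from gradient flows [10]. Averaging over a random time underlies the estimates in [11, 12]; those bounds grow with time, whereas ours do not. Prescribing a mapping on its orbits and then extending it is used for lower bounds in [13].

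## 2 Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. We shall use four known facts.

**Lemma 2.1** ([1])**.** *(i) If $T$ is nonexpansive, $Tp=p$ and $s\in[0,1]$, then*

$$\|(1-s)x+sTx-p\|^2\le\|x-p\|^2-s(1-s)\|x-Tx\|^2.$$

*(ii) We have $z=\operatorname{prox}_gx$ if and only if $\langle x-z,z-w\rangle\ge g(z)-g(w)$ for all $w\in H$. The fixed points of $\operatorname{prox}_g$ are the minimizers of $g$.*

**Lemma 2.2** ([14])**.** *Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $0<\mu<2\eta/\kappa^2$, and put $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Then $I-t\mu F$ is $(1-t\tau)$-Lipschitzian for $0<t\le1$.*

**Lemma 2.3** ([15])**.** *Let $T$ be a nonexpansive self-mapping of a closed convex set $C\subset H$ with $Fix(T)\ne\emptyset$, and let $s_n\in[a,b]\subset(0,1)$. Then Mann's iteration $x_{n+1}=(1-s_n)x_n+s_nTx_n$ converges weakly to a fixed point of $T$.*

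**Lemma 2.4** ([16])**.** *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Definition 2.5.** For $\lambda,\lambda'\in(0,1)^N$, put $\sigma_i=|\lambda_i-\lambda_i'|/(\lambda_i+\lambda_i'-\lambda_i\lambda_i')$ and

$$\chi=\Big(\sum_i\frac{(\lambda_i-\lambda_i')^2}{\lambda_i(1-\lambda_i)}\Big)^{1/2},\quad c_{\rm prox}=\max_i\Big(\frac{|\lambda_i-\lambda_i'|}{\lambda_i+\lambda_i'}\Big)^{1/2},\quad c_{\rm proj}=\max_i\frac{\sigma_i}{1+\sqrt{1-\sigma_i^2}}.$$

For weights in $[a,b]$, these satisfy

$$\chi\le\frac{\|\lambda-\lambda'\|_2}{\sqrt{a(1-b)}},\qquad c_{\rm prox}^2\le\frac{\|\lambda-\lambda'\|_\infty}{2a},\qquad c_{\rm proj}\le\frac{\|\lambda-\lambda'\|_\infty}{a}. \tag{2.1}$$

For $c\in[0,1]$, define a seminorm on $H\times H$ by

$$[x,y]_c^2=\|x-y\|^2+c^2\|x+y\|^2=(1-c^2)\|x-y\|^2+2c^2(\|x\|^2+\|y\|^2). \tag{2.2}$$

Then $\|x-y\|\le[x,y]_c$ and $[x,x]_c=2c\|x\|$. By the second expression in (2.2), every $\ell$-Lipschitzian mapping $G$ satisfies

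$$[Gx-Gp,Gy-Gp]_c\le\ell\,[x-p,y-p]_c. \tag{2.3}$$

The next lemma shows that this seminorm also tolerates unequal weights.

**Lemma 2.6.** *Let $p\in\bigcap_iFix(T_i)$ and $\lambda,\lambda'\in(0,1)^N$. Suppose that all $T_i$ are proximal and $c_{\rm prox}\le c\le1$, or that all $T_i$ are metric projections and $c_{\rm proj}\le c\le1$. Then*

$$[K_\lambda x-p,K_{\lambda'}y-p]_c\le[x-p,y-p]_c\qquad\text{for all }x,y\in H.$$

*Proof.* It suffices to treat one factor $T=\operatorname{prox}_g$ with weights $s$ and $t$. We may assume that $p=0$ and $g(0)=\min g=0$. Put $k=(1-c^2)/(1+c^2)$, so that

$$[x,y]_c^2=(1+c^2)\big(\|x\|^2+\|y\|^2-2k\langle x,y\rangle\big).$$

Write $X=Tx$, $Y=Ty$, $u=x-X$ and $v=y-Y$. The new points are $x^+=X+(1-s)u$ and $y^+=Y+(1-t)v$. Expansion gives

$$\begin{aligned}\frac{[x,y]_c^2-[x^+,y^+]_c^2}{1+c^2}={}&2s\langle u,X-kY\rangle+2t\langle v,Y-kX\rangle\\&+\big\{s(2-s)\|u\|^2+t(2-t)\|v\|^2-2k(s+t-st)\langle u,v\rangle\big\}.\end{aligned} \tag{2.4}$$

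With $\sigma=|s-t|/(s+t-st)$, we have $s(2-s)t(2-t)=(s+t-st)^2(1-\sigma^2)$. Hence the expression in braces is nonnegative if $k\le\sqrt{1-\sigma^2}$.

By Lemma 2.1(ii) and convexity, $\langle u,X-kY\rangle\ge g(X)-g(kY)\ge g(X)-kg(Y)$, and likewise for $v$. So the first two terms on the right of (2.4) add up to at least

$$2(s-kt)g(X)+2(t-ks)g(Y). \tag{2.5}$$

For a projection, (2.5) vanishes, and $c\ge c_{\rm proj}$ gives $k\le\sqrt{1-\sigma^2}$.

For a proximal mapping, $c\ge c_{\rm prox}$ gives $k\le\min\{s/t,t/s\}$, so (2.5) is nonnegative. Moreover $s+t-st\ge\max\{s,t\}$, so $\sigma\le1-k$ and $\sigma^2+k^2\le1$. In both cases (2.4) is nonnegative. □

## 3 Main Results

We begin with a single K-mapping.

**Theorem 3.1.** *Let $T_1,\dots,T_N:H\to H$ be nonexpansive with a common fixed point $p$. Let $x\in H$ and $\lambda,\lambda'\in(0,1)^N$.*

*(a) We have $\|K_\lambda x-K_{\lambda'}x\|\le\chi\,(\|x-p\|^2-\|K_\lambda x-p\|^2)^{1/2}$. Conversely, for every $\lambda,\lambda'$ there are rotations $T_i$ of $\mathbb R^2$ about $0$ such that, for every $x$,*

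$$\|K_\lambda x-K_{\lambda'}x\|\ge\tfrac25\min\{1,\|\lambda-\lambda'\|_2\}\,\|x\|.$$

*(b) If the $T_i$ are proximal, then $\|K_\lambda x-K_{\lambda'}x\|\le2c_{\rm prox}\|x-p\|$.*

*(c) If the $T_i$ are metric projections, then $\|K_\lambda x-K_{\lambda'}x\|\le2c_{\rm proj}\|x-p\|$.*

*Fix any $0<s<t<1$. With $N$ unrestricted, the factor $2$ in (b) and (c) cannot be lowered, even if $H=\mathbb R^2$ and $\{\lambda_i,\lambda_i'\}=\{s,t\}$ for every $i$.*

*Proof.* The proof has four steps. In each of them, $x_j$ and $y_j$ are the images of $x$ under the first $j$ factors of $K_\lambda$ and $K_{\lambda'}$.

**Step 1.** We prove the upper bounds.

Parts (b) and (c) follow from Lemma 2.6 with $y=x$. For (a), put $d_j=\|x_{j-1}-T_jx_{j-1}\|$. Nonexpansiveness gives

$$\|x_j-y_j\|\le\|x_{j-1}-y_{j-1}\|+|\lambda_j-\lambda_j'|d_j.$$

By Lemma 2.1(i), $\sum_j\lambda_j(1-\lambda_j)d_j^2\le\|x-p\|^2-\|K_\lambda x-p\|^2$. Sum over $j$ and apply the Cauchy–Schwarz inequality.

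**Step 2.** We prove the lower bound in (a).

Assume that $D=\|\lambda-\lambda'\|_2>0$ and put $m=\min\{1,D\}$. Let $T_j$ be multiplication by $e^{\mathrm i\theta_j}$, where $\theta_j=m(\lambda_j'-\lambda_j)/D^2$. Then $\sum\theta_j^2\le1$ and $\sum\theta_j(\lambda_j'-\lambda_j)=m$. For $\zeta_j(r)=1-r+re^{\mathrm i\theta_j}$ and $0\le r\le1$,

$$1-\frac{\theta_j^2}4\le|\zeta_j(r)|^2\le1,\qquad\frac{d}{dr}\arg\zeta_j(r)=\frac{\sin\theta_j}{|\zeta_j(r)|^2}.$$

Thus $|K_\lambda1|^2\ge3/4$, and the angle $\Psi$ between $K_\lambda1$ and $K_{\lambda'}1$ lies in $[\frac56m,\frac43m]\subset[0,\frac\pi2]$. Therefore $|K_\lambda1-K_{\lambda'}1|\ge\frac{\sqrt3}2\sin\Psi\ge\frac25m$.

**Step 3.** We show that the constant in (b) is optimal.

Let $c^2=(t-s)/(t+s)$. For $q\in\mathbb R^2$, let $T_q$ be the proximal mapping of $z\mapsto\max\{0,\langle q,z\rangle\}$. It fixes $0$, and

$$T_qz=z-q\quad\text{whenever }\langle q,z\rangle\ge\|q\|^2. \tag{3.1}$$

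Fix $\delta\in(0,\pi/4)$ and consider the curve

$$(A(\theta),B(\theta))=e^{-\delta\theta}(\cos\theta,\,c\sin\theta),\qquad0\le\theta\le\tfrac\pi2-\delta.$$

On this interval, both of the functions

$$-A\dot A-c^{-2}B\dot B=\delta e^{-2\delta\theta},\qquad-A\dot A+c^{-2}B\dot B=e^{-2\delta\theta}(\sin2\theta+\delta\cos2\theta) \tag{3.2}$$

are positive. Take a uniform partition of mesh $h$, with curve points $(A_j,B_j)$, and put

$$q_j^\pm=\Big(\frac{A_j-A_{j+1}}{s+t},\ \pm\frac{B_{j+1}-B_j}{t-s}\Big).$$

Use the mappings $T_{q_0^+},T_{q_0^-},T_{q_1^+},T_{q_1^-},\dots$ with $\lambda=(s,t,s,t,\dots)$, $\lambda'=(t,s,t,s,\dots)$ and $x=(1,0)$.

By (3.2), all four inner products of $q_j^\pm$ with $(A_j,\pm B_j)$ are at least $c_0h-O(h^2)$, where $c_0>0$ does not depend on $j$ or $h$. Also $\|q_j^\pm\|=O(h)$. So for small $h$, (3.1) applies at these points and at the points reached after one more factor. By induction,

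$$x_{2j}=(A_j,B_j),\qquad y_{2j}=(A_j,-B_j).$$

The final distance is $2ce^{-\delta(\pi/2-\delta)}\cos\delta$, which tends to $2c$ as $\delta\to0$.

**Step 4.** We show that the constant in (c) is optimal.

Take $\lambda_j=s$, $\lambda_j'=t$, $c=c_{\rm proj}$ and $\|x\|=1$. Let $T_j$ be the projection onto the line $n_j^\perp$, where $\|n_j\|=1$. For such a mapping, the right side of (2.4) equals

$$\big(\sqrt{s(2-s)}\,\langle x_{j-1},n_j\rangle-\sqrt{t(2-t)}\,\langle y_{j-1},n_j\rangle\big)^2. \tag{3.3}$$

Choose $n_1$ with $\langle x,n_1\rangle=\delta>0$. Then

$$\|x_1-y_1\|=(t-s)\delta,\qquad0\le\|x_1\|^2-\|y_1\|^2\le2(t-s)\delta^2,\qquad[x_1,y_1]_c^2=4c^2-O(\delta^2).$$

For $j\ge2$, choose $n_j$ so that (3.3) vanishes. Then $[x_j,y_j]_c$ stays constant, and $\|x_j\|^2$ and $\|y_j\|^2$ decrease by the same amount $s(2-s)\langle x_{j-1},n_j\rangle^2$. By (2.2), $\|x_j-y_j\|$ is nondecreasing.

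The decrements are summable, so $\langle x_{j-1},n_j\rangle\to0$ and $\langle y_{j-1},n_j\rangle\to0$. Hence, if $(\bar x,\bar y)$ is a cluster point of $(x_j,y_j)$, then $\bar x$ and $\bar y$ lie on one line through $0$. Consequently

$$\|\bar x-\bar y\|\,\|\bar x+\bar y\|=\|\bar x\|^2-\|\bar y\|^2\le2(t-s)\delta^2.$$

Since $\|\bar x-\bar y\|\ge(t-s)\delta$, we get $\|\bar x+\bar y\|\le2\delta$. By (2.2), $\|\bar x-\bar y\|^2\ge4c^2-O(\delta^2)$. Take $\delta$ small and then $N$ large. □

We turn to the hybrid method. All mappings are taken to be defined on $H$, because the iterates of (1.3) need not stay in a smaller convex set.

**Theorem 3.2.** *Let $F,\mu,\tau$ be as in Lemma 2.2. Let $f$ be $\rho$-Lipschitzian, $\gamma\ge0$ and $\nu:=\tau-\gamma\rho>0$. Let the $T_i$ and $S_n$ be nonexpansive with a common fixed point $p$, and let $\alpha_n>0$, $\beta_n\ge0$, $\alpha_n+\beta_n\le1$. Let $\{x_n\}$ and $\{x_n'\}$ be generated by (1.3) from the same point, with weights $\lambda_n,\lambda_n'\in(0,1)^N$. Put*

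$$M=\max\Big\{\|x_1-p\|,\frac{\|\gamma f(p)-\mu Fp\|}{\nu}\Big\},\qquad D=\sup_n\|x_n-x_n'\|.$$

*(a) We have $D\le M\sqrt{2/\nu}\,\sup_n\chi(\lambda_n,\lambda_n')/\sqrt{\alpha_n}$.*

*(b) If the $T_i$ are proximal, then $D\le2M\sup_nc_{\rm prox}(\lambda_n,\lambda_n')$.*

*(c) If the $T_i$ are metric projections, then $D\le2M\sup_nc_{\rm proj}(\lambda_n,\lambda_n')$.*

*The factor $2$ in (b) and (c) cannot be lowered for all $N$ and all parameters satisfying (1.4). Moreover, the following lower bounds hold with $H=\mathbb R^2$, $N=2$, $M=\nu=1$, $\alpha_n=\frac1{n+1}$ and $\beta_n=\frac n{2n+2}$.*

*(d) Let $\lambda_n=(s,s)$ and $\lambda_n'=(s+\varepsilon_n,s)$, where $\varepsilon_n\ge0$ is nonincreasing and $0<s\le s+\varepsilon_1<1$. The supremum of $D$ over rotations $T_1,T_2$ is at least $\frac1{21}\min\{1,\sup_n\varepsilon_n/\sqrt{\alpha_n}\}$.*

*(e) Let $\lambda_n=(s,t)$ and $\lambda_n'=(t,s)$, where $0<s<t<1$. The supremum of $D$ over proximal $T_1,T_2$ fixing $0$ is at least $c_{\rm prox}(\lambda_1,\lambda_1')$.*

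*Proof.* By Lemma 2.2, $G_n=(1-\beta_n)I-\alpha_n\mu F$ is Lipschitzian with constant $\ell_n=1-\beta_n-\alpha_n\tau\in[0,1]$. We have $\alpha_n\gamma\rho+\beta_n+\ell_n=1-\nu\alpha_n$ and

$$x_{n+1}-p=\alpha_n\gamma(f(x_n)-f(p))+\beta_n(x_n-p)+(G_nK_nS_nx_n-G_np)+\alpha_n(\gamma f(p)-\mu Fp). \tag{3.4}$$

The same identity holds for $x_n'$.

**Step 1.** We prove (b) and (c).

Let $c$ be the relevant supremum and put $w_n=[x_n-p,x_n'-p]_c$. Apply the triangle inequality to (3.4), and use (2.3) and Lemma 2.6. This gives

$$w_{n+1}\le(1-\nu\alpha_n)w_n+2c\nu\alpha_nM.$$

As $w_1\le2cM$, we obtain $\|x_n-x_n'\|\le w_n\le2cM$ for all $n$.

**Step 2.** We prove (a).

Put $a_n=\|x_n-p\|$, $b_n=\|K_nS_nx_n-p\|\le a_n$ and $\delta_n=\|x_n-x_n'\|$. From (3.4),

$$a_{n+1}\le(1-\nu\alpha_n)a_n+\nu\alpha_nM-\ell_n(a_n-b_n),$$

so $a_n\le M$. Suppose that $\chi(\lambda_n,\lambda_n')\le\Theta\sqrt{\nu\alpha_n}$ for all $n$. Theorem 3.1(a), applied at $S_nx_n$, yields

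$$\begin{aligned}\delta_{n+1}&\le(1-\nu\alpha_n)\delta_n+\ell_n\Theta\sqrt{2\nu\alpha_nM(a_n-b_n)}\\&\le(1-\nu\alpha_n)\delta_n+\tfrac{\Theta}{\sqrt2}\big(\nu\alpha_nM+\ell_n(a_n-b_n)\big).\end{aligned}$$

Hence $w_n=\delta_n+\Theta a_n/\sqrt2$ satisfies $w_{n+1}\le(1-\nu\alpha_n)w_n+\sqrt2\,\Theta\nu\alpha_nM$. By induction, $\delta_n\le w_n\le\sqrt2\,\Theta M$.

**Step 3.** We show that the factor $2$ is optimal.

From now on, take $S_n=F=I$, $\mu=\gamma=1$, $p=0$ and $f\equiv x_1=u:=(1,0)$. This is the case of [4] in which all equilibrium data vanish. Then $M=\nu=1$ and

$$x_2-x_2'=(1-\alpha_1-\beta_1)(K_{\lambda_1}u-K_{\lambda_1'}u).$$

Take $\alpha_1,\beta_1$ small and use the examples of Theorem 3.1.

For the parameters in (d) and (e), the method becomes

$$(n+1)x_{n+1}=u+\tfrac n2(x_n+K_nx_n). \tag{3.5}$$

**Step 4.** We prove (d).

We may assume that $\varepsilon_1>0$. Fix $n$ such that $\omega:=\varepsilon_n\sqrt{n+1}\ge\varepsilon_l\sqrt{l+1}$ for all $l\le n$. The supremum in (d) is a supremum over such $n$. Put $m=n+1$ and $\theta=\min\{1,1/\omega\}/\sqrt m$. Let $T_1$ and $T_2$ be multiplication by $e^{\mathrm i\theta}$ and $e^{-\mathrm i\theta}$.

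The number $K_{\lambda_l'}1$ is a convex combination of $1$, $e^{\mathrm i\theta}$ and $e^{-\mathrm i\theta}$, with imaginary part $\varepsilon_l\sin\theta$. Likewise $K_{\lambda_l}1$ is real, so $x_m$ is real. For $W_l=(1+K_{\lambda_l'}1)/2$, we obtain

$$1-\tfrac{\theta^2}4\le\operatorname{Re}W_l\le|W_l|\le1,\qquad\tfrac5{12}\varepsilon_l\theta\le\arg W_l\le\tfrac23\varepsilon_l\theta.$$

By (3.5), $mx_m'=\sum_{j=1}^m\prod_{l=j}^nW_l$. Since $\sum_{l\le n}\varepsilon_l\le2\omega\sqrt m$, the $j$th product has argument in $[\frac5{12}(m-j)\varepsilon_n\theta,\frac43]$. Its modulus is at least $3/4$. Therefore

$$|x_m-x_m'|\ge\operatorname{Im}x_m'\ge\frac34\cdot\frac2\pi\cdot\frac5{12}\cdot\frac{m-1}2\,\varepsilon_n\theta\ge\frac1{21}\min\{1,\omega\}.$$

**Step 5.** We prove (e).

Let $c^2=(t-s)/(t+s)$. Take $T_1=T_{q^+}$ and $T_2=T_{q^-}$ as in (3.1), with $q^\pm=h(c,\pm1)$. As long as (3.1) applies, (3.5) gives

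$$x_n=(1-\xi_n,\,c\xi_n),\qquad x_n'=(1-\xi_n,\,-c\xi_n),\qquad\xi_n=\tfrac14(n-1)h(s+t)c.$$

The inner products required in (3.1) are at least $hc(1-2\xi_n)-O(h^2)$. So, for fixed $\delta>0$ and small $h$, these formulas hold up to the first $n$ with $\xi_n>\frac12-\delta$. Hence $D\ge c(1-2\delta)$. □

In Step 2 of Theorem 3.1, a constant difference $\lambda_j'-\lambda_j$ leads to a single rotation. Thus two Mann orbits of one mapping can separate by $\frac25\|x-p\|$, however close their weights are. Their limits behave better.

**Theorem 3.3.** *(a) Let $T$ be a nonexpansive self-mapping of a closed convex set $C\subset H$, and let $Tp=p$. Let $\bar x$ and $\bar y$ be the weak limits of two Mann iterations that start at $x\in C$ and have all their weights in $[a,b]\subset(0,1)$. Then*

$$\|\bar x-\bar y\|\le\sqrt{\frac{2(b-a)}{1-b}}\;\|x-p\|.$$

*(b) For each $\lambda\in(0,1)$ there are $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0)$ there are a nonexpansive $T:\ell_2\to\ell_2$, a fixed point $p$ and a point $x$ with $\|x-p\|\le3$ such that the Mann iterations from $x$ with constant weights $\lambda$ and $\lambda+\varepsilon$ converge strongly to points at distance at least $c\sqrt\varepsilon$.*

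*Proof.* The first step proves (a), and the other four prove (b).

**Step 1.** We run the two iterations with random delays.

Put $B=I-T$ and

$$V(y,z)=\|y-z\|^2+\frac{b-a}{1-b}\big(\|y-p\|^2+\|z-p\|^2\big).$$

Let the current points of the two iterations be $y$ and $z$, with next weights $s$ and $t$. By symmetry, assume that $s\le t$. Advance $y$ to $y^+=y-sBy$. Advance $z$ to $z^+=z-tBz$ with probability $s/t$, and otherwise put $z^+=z$.

The step length of $z$ has mean $s$ and variance $s(t-s)$. Since $I-sB$ is nonexpansive,

$$\mathbb E\|y^+-z^+\|^2\le\|y-z\|^2+s(b-a)\|Bz\|^2.$$

By Lemma 2.1(i), $\|y^+-p\|\le\|y-p\|$ and

$$\mathbb E\|z^+-p\|^2\le\|z-p\|^2-s(1-b)\|Bz\|^2.$$

Thus the expectation of $V$ never increases. At each stage, each iteration advances with conditional probability at least $a/b$. So almost surely both advance infinitely often. Lemma 2.3, weak lower semicontinuity and Fatou's lemma give $\|\bar x-\bar y\|^2\le V(x,x)$, which is (a).

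**Step 2.** We construct two linear orbits that drift half a step apart.

Let $E$ be the real Hilbert space of complex functions on $[-1,1]$ with the inner product

$$\langle z,w\rangle=\tfrac32\operatorname{Re}\int_{-1}^1z(\omega)\overline{w(\omega)}\,(1-|\omega|)^2\,d\omega.$$

The constant function $\mathbf 1$ has norm one, and

$$\phi(t):=\langle e^{\mathrm it\omega},\mathbf1\rangle=\frac{6(t-\sin t)}{t^3},\qquad\phi'(t)=-\frac{6(2+\cos t)}{t^4}\Big(t-\frac{3\sin t}{2+\cos t}\Big).$$

The last factor vanishes at $0$ and has derivative $(1-\cos t)^2/(2+\cos t)^2$. So $\phi$ decreases on $[0,\infty)$. Since $\langle\omega,\omega\rangle=1/10$ and $\sin r\ge\frac56r$ on $[0,1]$, we also have

$$-\phi'(t)=\langle\omega\sin t\omega,\mathbf1\rangle\ge t/12\qquad(0\le t\le1). \tag{3.6}$$

Put

$$L=\lceil40000/\lambda^2\rceil,\qquad m=\lfloor\lambda/(2\varepsilon)\rfloor,\qquad\theta=(Lm)^{-1/2},\qquad q=1-1/m.$$

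Assume that $\varepsilon$ is so small that $m\ge L$ and $\lambda+\varepsilon<1$. Then $1/m=L\theta^2\le\theta$ and $q^{2m}\ge1/16$. The symbols $O$ and $o$ refer to $\varepsilon\to0$ with $\lambda$ fixed, uniformly over the points involved.

Let $U$ be multiplication by $qe^{\mathrm i\theta\omega}$, and put $B=(I-U)/\lambda$ and $T_0=I-B$. Then $\|I-U\|\le2\theta$ and $\|B\|\le2\theta/\lambda$. The operator $T_0$ is nonexpansive, because

$$|qe^{\mathrm i\theta\omega}-(1-\lambda)|^2\le(\lambda-1/m)^2+\theta^2\le\lambda^2.$$

In particular, $B$ is monotone.

For $0\le n\le m$, let $x_n=U^n\mathbf1$ and $y_n=(U-\varepsilon B)^n\mathbf1$. These are the Mann iterates of $T_0$ with weights $\lambda$ and $\lambda+\varepsilon$. We have $m\varepsilon\|B\|\le\theta$ and

$$y_n-x_n=-\varepsilon B\sum_{j<n}(U-\varepsilon B)^jU^{n-1-j}\mathbf1.$$

This first gives $\|y_n-x_n\|\le\theta$. In the same way, each summand is within $\theta$ of $x_{n-1}$, and hence within $3\theta$ of $x_n$. Thus

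$$\|y_n-x_n\|\le\theta,\qquad\|y_n-x_n+n\varepsilon Bx_n\|\le3\theta^2. \tag{3.7}$$

Put $h=(U-I)x_m=-\lambda Bx_m$. Since $\|h\|^2\ge2q^{2m+1}(1-\phi(\theta))$, (3.6) gives

$$\theta/20\le\|h\|\le2\theta. \tag{3.8}$$

Finally, let $k=m-n\ge L$. From $\langle x_j,x_l\rangle=q^{j+l}\phi((j-l)\theta)$, we obtain

$$\langle x_n-x_{n+1},x_n-x_m\rangle\ge q^{n+m}\Big\{\frac{1-\phi(k\theta)}m+q\big(\phi((k-1)\theta)-\phi(k\theta)\big)\Big\}.$$

Both terms in braces are nonnegative. By (3.6), the first is at least $L\theta^2/24$ if $k\theta\ge1$, and the second is at least $L\theta^2/48$ if $k\theta\le1$. Hence

$$\lambda\langle Bx_n,x_n-x_m\rangle\ge L\theta^2/768\qquad(n\le m-L). \tag{3.9}$$

**Step 3.** We bring both orbits to rest.

Put $\xi(z)=\langle z-x_m,h\rangle/\|h\|^2$ and $\xi^*=\frac1\lambda-\frac12>\frac12$. Let $Pz=z+(\xi^*-\xi(z))h$, which is the projection onto a hyperplane. For $n\ge m$, continue $x_n$ and $y_n$ as Mann iterates of $P$, with weights $\lambda$ and $\lambda+\varepsilon$. They converge to $Px_m$ and $Py_m$.

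Call $x_n$ and $y_n$ *early* if $n<m$, and *late* otherwise. By (3.7), $y_m=x_m+\frac12h+o(\theta)$. Also $\xi(x_{m+1})=1-\lambda/2>1/2$. So, for small $\varepsilon$, every late point $w$ satisfies

$$w=x_m+\xi(w)h+o(\theta),\qquad0\le\xi(w)\le\xi^*,\qquad\|w-x_m\|\le2\theta/\lambda. \tag{3.10}$$

Every late point other than $x_m$ has $\xi(w)\ge\frac12-o(1)$.

**Step 4.** We estimate the distances between images.

Let $\widehat T$ act as $T_0$ on early points and as $P$ on late points. Put

$$G(z,w)=\|z-w\|^2-\|\widehat Tz-\widehat Tw\|^2.$$

We claim that, for small $\varepsilon$,

$$G(z,w)\ge0\ \text{ for all pairs},\qquad G(z,x_m)\ge\tfrac19\|h\|^2\ \text{ for every other point }z. \tag{3.11}$$

Two early points give $G\ge0$. Two late points give $G=(\xi(z)-\xi(w))^2\|h\|^2$, so Step 3 settles this case. Now let $z\in\{x_n,y_n\}$ be early, let $w$ be late, and put $k=m-n$.

Suppose first that $k<L$. By (3.7) and $\|I-U\|\le2\theta$,

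$$z=x_m-sh+o(\theta),\qquad T_0z=z+h/\lambda+o(\theta),$$

where $s=k$ or $s=k-\frac12$. Hence $T_0z-Pw=(\frac12-s)h+o(\theta)$. By (3.8) and (3.10),

$$G(z,w)\ge\big(s^2-(s-\tfrac12)^2-o(1)\big)\|h\|^2\ge\big(\tfrac14-o(1)\big)\|h\|^2.$$

Suppose next that $k\ge L$. We have $w-Pw=tBx_m$ with $t=\lambda(\xi^*-\xi(w))\in[0,1-\lambda/2]$. Therefore

$$G(z,w)=2\langle Bz-tBx_m,z-w\rangle-\|Bz-tBx_m\|^2.$$

By (3.7) and (3.10),

$$\|Bz-tBx_m\|\le\frac{4\theta}\lambda,\qquad\|Bz-Bx_n\|\le\frac{2\theta^2}\lambda,\qquad\|(z-w)-(x_n-x_m)\|\le\frac{3\theta}\lambda.$$

Using $\|x_n-x_m\|\le2$, the monotonicity of $B$ and (3.9), we get

$$\begin{aligned}G(z,w)&\ge2\langle Bx_n-tBx_m,x_n-x_m\rangle-48\theta^2/\lambda^2\\&\ge2(1-t)\langle Bx_n,x_n-x_m\rangle-48\theta^2/\lambda^2\\&\ge(L/768-48/\lambda^2)\theta^2\ge4\theta^2\ge\|h\|^2.\end{aligned}$$

This proves (3.11).

**Step 5.** We deflect one of the orbits.

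Put $\delta=\|h\|/3$. In $E\oplus\mathbb R\cong\ell_2$, define

$$Y_n=(y_n,0),\qquad X_n=(x_n,0)\ \ (n\le m),\qquad X_n=(x_n,\lambda\delta)\ \ (n>m).$$

On these points, set $T(z,v)=(\widehat Tz,v)$, with the single exception $TX_m=(Px_m,\delta)$.

Pairs not involving $X_m$ satisfy the nonexpansive inequality because $G\ge0$. A pair consisting of $X_m$ and another point $(z,v)$ satisfies it because $v\ge0$ and

$$(\delta-v)^2-v^2\le\delta^2\le G(z,x_m).$$

These inequalities also show that $T$ is well defined. Extend $T$ by Lemma 2.4.

Then $\{X_n\}$ and $\{Y_n\}$ are the Mann orbits of $x=(\mathbf1,0)$ with weights $\lambda$ and $\lambda+\varepsilon$. They converge strongly to the fixed points $(Px_m,\lambda\delta)$ and $p=(Py_m,0)$. For small $\varepsilon$ we have $\|x-p\|\le3$, and the distance between the limits is at least

$$\lambda\delta\ge\frac{\lambda\theta}{60}\ge\frac1{60}\sqrt{\frac{2\lambda\varepsilon}{L}}.\qquad\square$$

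**Corollary 3.4.** *Let the $T_i$ be nonexpansive with a common fixed point $p$, let all weights lie in $[a,b]\subset(0,1)$, and put $e_n=\lambda_{n+1}-\lambda_n$. The last term of (1.2) may be replaced by $\|x_n-p\|\,\|e_n\|_2/\sqrt{a(1-b)}$. It may be replaced by $\|x_n-p\|\sqrt{2\|e_n\|_\infty/a}$ for proximal mappings, and by $2\|x_n-p\|\,\|e_n\|_\infty/a$ for metric projections.*

*Proof.* Use the nonexpansiveness of $K_{n+1}$, Theorem 3.1 and (2.1). □

**Corollary 3.5.** *Let $T_1,T_2,\dots$ be proximal mappings with a common fixed point $p$. Let $x_1=y_1$ and*

$$x_{n+1}=(1-s_n)x_n+s_nT_nx_n,\qquad y_{n+1}=(1-t_n)y_n+t_nT_ny_n,$$

*where $s_n,t_n\in[a,1)$, $a>0$ and $|s_n-t_n|\le\varepsilon$. Then $\|x_n-y_n\|\le\sqrt{2\varepsilon/a}\,\|x_1-p\|$ for all $n$. For metric projections, $\|x_n-y_n\|\le(2\varepsilon/a)\|x_1-p\|$. The same bounds hold for the weak limits, if they exist.*

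*Proof.* Apply Theorem 3.1 and (2.1) with $N=n-1$, and use the weak lower semicontinuity of the norm. □

Corollary 3.5 covers relaxed projection methods and incremental gradient methods with a common minimizer, for any common order of the mappings.

**Corollary 3.6.** *For each $\lambda\in(0,1)$ there are a nonexpansive $T:\ell_2\to\ell_2$ with a fixed point and a starting point such that the limit of Mann's iteration, as a function of the constant weight, is not Hölder continuous at $\lambda$ of any order greater than $1/2$.*

*Proof.* For large $j$, take the example of Theorem 3.3(b) with $\varepsilon=2^{-j}$. Translate $p$ to $0$ and shrink the example by the factor $1/j$. In the orthogonal sum of these examples, the limits for $\lambda$ and $\lambda+2^{-j}$ differ by at least $c\,2^{-j/2}/j$. □

**Example 3.7.** Theorem 3.3(a) has no analogue for two mappings. Fix $0<s<t<1$. In $\mathbb C\times\mathbb R$, let

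$$T_1(z,v)=(e^{\mathrm i\theta}z,v),\qquad T_2=P_Q\,T_1^{-1},\qquad Q=\{(z,v):\operatorname{Im}z\le v\},$$

where $P_Q$ is the metric projection and $\theta>0$ is small. Both mappings are nonexpansive and fix $0$. We iterate the K-mapping from $(1,0)$; the iterates converge by Lemma 2.3, since the K-mapping is averaged.

With weights $(s,s)$, the projection never acts. The K-mapping multiplies $(z,0)$, $z>0$, by $|1-s+se^{\mathrm i\theta}|^2<1$, so the limit is $(0,0)$.

With weights $(t,s)$, put $\zeta_1=1-t+te^{\mathrm i\theta}$ and $\zeta=\zeta_1(1-s+se^{-\mathrm i\theta})$. The iterates, numbered from $n=0$, satisfy

$$z_{n+1}=\zeta z_n-\mathrm isd_n,\qquad v_{n+1}=v_n+sd_n,\qquad2d_n=\max\{0,\operatorname{Im}(e^{-\mathrm i\theta}\zeta_1z_n)-v_n\}.$$

Hence $v_\infty=\lim v_n=s\sum d_n$ and $|z_n-\zeta^n|\le v_\infty$. Since $\log\zeta=\mathrm i(t-s)\theta+O(\theta^2)$, the choice $n=\lfloor\pi/(2(t-s)\theta)\rfloor$ gives $\zeta^n\to\mathrm i$ as $\theta\to0$. For this $n$,

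$$2v_\infty/s\ge2d_n\ge1-o(1)-2v_\infty.$$

Thus, for small $\theta$, the two limits are more than $s/4$ apart, however close $t$ is to $s$.

**Remark 3.8.** We have not determined whether the order $1/2$ in Theorem 3.3 can be improved in a fixed finite dimension. For proximal mappings, our lower bounds concern the iterates, and we do not claim that Corollary 3.5 is sharp for their limits.
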